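# The Price of Keeping Only the Best Loss: Tight Limits on Loss Projection for Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

FLASH selects a learning algorithm by tuning each candidate on a fraction of the data, keeping the best loss, and projecting the resulting curve to the full dataset. We determine how far any such projection can be improved when the candidates are ridge regressions with normalized features and penalty at least $1/\kappa$. The selection rule sees only estimates of expected losses at data fractions up to a fixed $\bar a<1$, and must work for datasets of every size and dimension. Let $L=\sqrt\kappa\arccos\sqrt{\bar a}$. As $\epsilon\to0$ and then $\kappa\to\infty$, a rule that follows one curve per candidate needs $(\frac14+o(1))e^{\pi L/2}\log(1/\epsilon)$ evaluations for regret $\epsilon$, however accurate they are. This many suffice. A rule that also sees the losses at larger penalties needs only $\Theta(L\log(1/\epsilon))$ evaluations. The required precision shows the same exponential gap, and an exponential gap persists at constant regret. The lower bounds for a single curve hold under FLASH's convexity and smoothness assumptions.

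## 1 INTRODUCTION

**Motivation.** FLASH [Alam et al., 2023] performs Combined Algorithm Selection and Hyperparameter optimization (CASH) in federated learning. Its inner level tunes the hyperparameters (HPs) of an algorithm on a fraction of the data and reports one loss, with error at most $\sigma$. Its outer level extrapolates these losses linearly, and withholds data from algorithms whose projection is poor.

The analysis of FLASH assumes convex loss curves with second derivative at most $B$. It guarantees a saving only on algorithms that are sub-optimal by more than $B$, even as $\sigma\to0$. This suggests two possible improvements. One could use a better projection, since the curves of a real learning algorithm have more structure than convexity. One could also use the losses of the HPs that the inner level rejected. We find the limits of both improvements for ridge regression.

**Overview.** Ridge loss curves turn out to be analytic in an ellipse of width about $\kappa^{-1/2}$ around $[0,1]$, and to have essentially no further structure. Projecting one curve therefore means continuing an analytic function along a thin channel, which is exponentially hard. As a function of both the data fraction and the penalty, the loss is analytic in a domain that widens as the penalty grows. A path through large penalties avoids the channel.

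**Summary of contributions.** The results are worst-case over normalized datasets. They hold for both the training loss and the held-out loss.

- We show that every sufficiently small real perturbation that is analytic slightly beyond the ellipse, and vanishes at zero, is realized in the limit by actual datasets (Theorem 2). The construction superposes double descent curves.
- For rules that follow one curve, we find the exact asymptotic number of evaluations and the exact asymptotic precision needed (Theorem 3). The lower bounds cover adaptive randomized rules. Even constant regret requires $e^{\Omega(\sqrt\kappa)}$ evaluations (Theorem 4).
- We give a linear projection that varies the penalty and, for fixed $\bar a$, uses $O(\sqrt\kappa\log(\kappa/\epsilon))$ sufficiently accurate evaluations. We determine the best asymptotic count for such rules to within a factor tending to $\pi$ (Theorem 5).

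## 2 RELATED WORK

**Incremental data allocation.** Sabharwal et al. [2016], Li et al. [2020] and Alam et al. [2023] discard candidates using linear projections, justified by an assumed curve shape. Klein et al. [2017] model the loss jointly in the HPs and the dataset size. Our results separate these two designs for a concrete learner. Kong and Valiant [2018] estimate the achievable loss from a small raw sample, whereas our rules, like the FLASH server, see only losses.

**Analytic continuation.** Optimal recovery of bounded analytic functions by Blaschke products is classical [Osipenko, 1976]. Demanet and Townsend [2019] study noisy extrapolation in an ellipse. Trefethen [2020] shows that only a fraction $(4/\pi)e^{-\pi x/2}$ of the accurate digits survives continuation along a channel of length $x$, and this constant reappears in Theorem 3. These works start from a given function class. Our task is to find the class that ridge regression produces.

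The closest work on learning curves is *How Much Is Left to Learn?* [2027]. It obtains a harmonic-measure exponent for extrapolating the population ridge bias in the penalty. That curve is analytic in a slit plane, and the exponent decays polynomially in the extrapolation ratio. Subsampling an arbitrary dataset leads to a much thinner domain and an exponentially small exponent.

**Shapes of loss curves.** Duerinckx and Gloria [2016] prove that homogenized coefficients are analytic in a Bernoulli parameter, which is the nearest analogue of Lemma 1. Chen et al. [2021] design the ascents and descents of regression risk as a function of the dimension. We need to prescribe a whole curve in the sample size, to arbitrary accuracy and at a fixed penalty. The lower bound in Theorem 5 uses the known idea that subsampling acts as extra regularization [Patil and Du, 2023].

## 3 LOSS PROJECTION FORMULATION

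A dataset has labels $y\in\mathbb R^n$ with $\|y\|\le1$. An algorithm is ridge regression on a feature matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and operator norm $\|X\|\le1$. This is the usual setting of bounded second moments, with each example divided by $\sqrt n$. The HP is the penalty $\lambda\ge\lambda_0=1/\kappa$, where $\kappa\ge1$. Training on $S\subseteq[n]$ gives

$$w_S=\arg\min_w\sum_{i\in S}(x_i^\top w-y_i)^2+\lambda\|w\|^2,\qquad r_i=x_i^\top w_S-y_i .$$

Let $S$ contain each example independently with probability $a$. The training and validation losses are

$$\ell_{\rm tr}(a,\lambda)=\frac1a\,\mathbb E\sum_{i\in S}r_i^2,\qquad \ell_{\rm val}(a,\lambda)=\frac1{1-a}\,\mathbb E\sum_{i\notin S}r_i^2 .$$

Both are polynomials in $a$. At $a=1$ they equal the full training loss and the leave-one-out loss. We write $\ell$ for either one.

Fix $\bar a\in(0,1)$. A *rule* must choose between two algorithms with the same labels. It may evaluate each of them $m$ times, adaptively and at random, at points $(a,\lambda)$ with $a\le\bar a$. An evaluation returns an arbitrary number within $\sigma>0$ of $\ell(a,\lambda)$, and the rule sees nothing else. As in FLASH, $\sigma$ covers sampling error and the error of federated aggregation.

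The rule has *regret* $\epsilon$ if, on every instance and with probability at least $2/3$, its choice has $\ell(1,\lambda_0)$ within $\epsilon$ of the smaller value. We compare two kinds of rule:

- A *curve rule* evaluates only at $\lambda=\lambda_0$.
- A *surface rule* may evaluate at any $\lambda\ge\lambda_0$.

Let $m_c(\epsilon)$ be the least $m$ for which a curve rule has regret $\epsilon$ for some $\sigma>0$. Let $\sigma_c(\epsilon)$ be the supremum of the $\sigma$ for which a curve rule has regret $\epsilon$ for some $m$. Define $m_s$ and $\sigma_s$ in the same way for surface rules.

The training loss is nondecreasing in $\lambda$ on every subset. The tuned training loss analyzed by Alam et al. is therefore the curve at $\lambda_0$, and the outer level of FLASH, run up to $\bar a$, is a curve rule. For the validation loss, a curve rule follows one fixed configuration. FLASH uses subsets of fixed size, and our lower bounds hold for those as well (Section B).

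## 4 PROJECTION FRAMEWORK

It is convenient to use the coordinates $a=\cos^2(\gamma/2)$ and $\lambda=\sinh^2(\chi/2)$. Put

$$\bar\gamma=2\arccos\sqrt{\bar a},\qquad s=2\operatorname{arsinh}\kappa^{-1/2},\qquad R=\sqrt{\bar\gamma^2+s^2}.$$

Then $\kappa^{-1/2}\le s<2$ and $R<4$. Our surface rule follows the circular path

$$\gamma(u)=\bar\gamma+\frac{2Ru}{1+u^2},\qquad \chi(u)=R\,\frac{1-u^2}{1+u^2}.\tag{1}$$

At $u_*=-\bar\gamma/(R+s)$ the path passes through the target $(1,\lambda_0)$. For small $u\ge0$ it has $a\le\bar a$, and its penalty is of constant order.

For distinct $v,v_1,\dots,v_m\in(-1,1)$, define the Blaschke product $\Phi$ and the weights $c_k$ by

$$b_k(u)=\frac{u-v_k}{1-v_ku},\qquad \Phi=\prod_k b_k,\qquad c_k=\frac{(1-v^2)(1-v_k^2)}{(1-vv_k)^2}\prod_{i\ne k}\frac{b_i(v)}{b_i(v_k)}.\tag{2}$$

**Algorithm 1** Projection through large penalties

1. **Input:** $\bar a$, $\kappa$, $m$.
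2. Set $\beta=\min(\bar\gamma,\pi-\bar\gamma)/6$, $r=(1+|u_*|)/2$, and $u_k=k\beta/m$ for $k=1,\dots,m$.
3. Compute the weights (2) with $v=u_*/r$ and $v_k=u_k/r$.
4. For each algorithm, obtain its loss $\hat\ell_k$ at the point $u_k$ of the path (1), and set $LP=\sum_kc_k\hat\ell_k$.
5. **Output:** the algorithm with the smallest $LP$.

## 5 THEORETICAL ANALYSIS

This section states the results. Their proofs are in the Supplementary Material.

**Preliminaries.** For complex $a$, let $\rho(a)=|a|+|1-a|$. The set $E_s=\{a:\rho(a)<\cosh s\}$ is an ellipse with foci $0$ and $1$, and $\cosh s=1+2/\kappa$. For a real Chebyshev series $p(a)=\sum_kp_kT_k(2a-1)$, put

$$\|p\|_*=\sum_k(k+1)^9e^{ks}|p_k| .$$

A curve on $[0,1]\times\{\lambda_0\}$, or a surface on $[0,1]\times[\lambda_0,\infty)$, is *attainable* if it is a uniform limit of losses of datasets whose labels all equal $n^{-1/2}$.

**Which Loss Curves Occur.** We first bound the loss at complex arguments, uniformly in $n$ and $d$.

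**Lemma 1.** *For all complex $a,\lambda$ with $\rho(a)<\rho(-\lambda)$,*
$$|\ell(a,\lambda)|\le100\,\bigl(1-\rho(a)/\rho(-\lambda)\bigr)^{-3}.$$

At $\lambda=\lambda_0$ the domain is exactly $E_s$. The next theorem is a converse.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For each $\kappa\ge1$ and each of the two losses, there is a quadratic polynomial $\ell_0$ such that the curve $\ell_0(a)+a\,p(a)$ is attainable whenever $\|p\|_*\le c_0$. The approximating datasets can be chosen to have $0<\partial_a^2\ell(a,\lambda_0)\le1$ on $[0,1]$.*

The ellipse therefore cannot be enlarged. The datasets that show this satisfy FLASH's assumptions with $B=1$.

**Limits of Curve Rules.** Define

$$G=2\sum_{k\in\mathbb Z}\log\coth\frac{\pi|\bar\gamma-2\pi k|}{4s}.\tag{3}$$

Let $\omega$ be the value at $1$ of the harmonic function on $E_s\setminus[0,\bar a]$ that equals $1$ on $[0,\bar a]$ and $0$ on $\partial E_s$. Recall that $L=\sqrt\kappa\arccos\sqrt{\bar a}$.

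**Theorem 3.** *For every $\kappa\ge1$ and $\bar a\in(0,1)$,*
$$\lim_{\epsilon\to0}\frac{m_c(\epsilon)}{\log(1/\epsilon)}=\frac1G,\qquad \lim_{\epsilon\to0}\frac{\log(1/\sigma_c(\epsilon))}{\log(1/\epsilon)}=\frac1\omega .$$
*For fixed $\bar a$ and $\kappa\to\infty$, we have $G\sim4e^{-\pi L/2}$ and $\omega\sim\frac4\pi e^{-\pi L/2}$.*

So the term $B$ in FLASH's tolerance can be removed in principle, but the best replacement is $\sigma^{\omega+o(1)}$. The difficulty is not confined to small $\epsilon$.

**Theorem 4.** *For each $\bar a\in(0,1)$ there is an $\epsilon_0>0$, independent of $\kappa$, such that for all sufficiently large $\kappa$,*
$$m_c(\epsilon_0)\ge e^{(1-\bar a)\sqrt\kappa/72},\qquad \log\frac1{\sigma_c(\epsilon_0)}\ge e^{(1-\bar a)\sqrt\kappa/72}.$$

The proof constructs two convex ridge loss curves that are doubly exponentially close on $[0,\bar a]$ and a constant apart at $1$. The lower bounds in Theorems 3 and 4 remain true if the rule is promised FLASH's assumptions with $B=1$.

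**The Value of the Rejected HPs.** Surface rules avoid both exponential costs.

**Theorem 5.** *Let $\kappa\ge1$ and $\bar a\in(0,1)$.*

*(a) There is a constant $C$, depending only on $\bar a$, such that the following holds for $0<\epsilon\le1/2$. With $m=\lceil C\sqrt\kappa\log(\kappa/\epsilon)\rceil$ and $\sigma\le e^{-Cm}$, Algorithm 1 has $|LP-\ell(1,\lambda_0)|\le\epsilon/2$. It therefore has regret $\epsilon$ among any number of algorithms.*

*(b) We have*
$$\frac{\sqrt{\kappa(1-\bar a)}}2\le\liminf_{\epsilon\to0}\frac{m_s(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{m_s(\epsilon)}{\log(1/\epsilon)}\le\frac1{\operatorname{arsinh}(s/\bar\gamma)},$$
$$\liminf_{\epsilon\to0}\frac{\log(1/\sigma_s(\epsilon))}{\log(1/\epsilon)}\ge\sqrt{\kappa(1-\bar a)} .$$

In the bounds on $m_s$, the left side is at least $L/\pi$, and the right side is $(1+o(1))L$ as $\kappa\to\infty$. Table 1 evaluates the formulas.

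Table 1: Asymptotic number of evaluations per unit of $\log(1/\epsilon)$, for $\bar a=1/2$.

| $\kappa$ | Best curve rule | Best surface rule |
|---|---|---|
| 10 | $\approx13$ | between 1.1 and 2.6 |
| 100 | $\approx5.8\times10^4$ | between 3.5 and 7.9 |
| 1000 | $\approx2.2\times10^{16}$ | between 11 and 25 |

## 6 CONCLUSION

For ridge regression, we found the exact asymptotic limits of every projection that uses the information FLASH passes to its outer level. The losses of over-regularized models, which the inner level discards, reduce exponentially both the number of evaluations and the number of digits needed.

These are worst-case statements about information. Algorithm 1 still needs very accurate expected losses, as every surface rule with small regret does, and we do not claim that it saves computation in practice. The factor $\pi$ in Theorem 5 and the extension to non-quadratic losses remain open.

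## SUPPLEMENTARY MATERIAL

Throughout, $D$ is the diagonal indicator matrix of $S$, and $H=X^\top DX$. The residual vector is $X(\lambda+H)^{-1}X^\top Dy-y$.

### A PROOF OF LEMMA 1

We represent each Bernoulli variable by a $2\times2$ matrix, as is customary in quantum probability, and let its parameter be complex.

Put $v=(\sqrt a,\sqrt{1-a})^\top$, with any choice of roots, and $\Pi=vv^\top$. Then $\Pi^2=\Pi$, $\Pi_{11}=a$, and $\|\Pi\|=\|I-\Pi\|=\rho(a)$. By the elliptical range theorem, the numerical range of $\Pi$ is the elliptical disc with foci $0,1$ and minor axis $(\|\Pi\|_F^2-1)^{1/2}$. This is the convex set $\mathcal E=\{u:\rho(u)\le\rho(a)\}$.

On $(\mathbb C^2)^{\otimes n}$, let $\Pi_i$ act as $\Pi$ on factor $i$, and put $\Pi_S=\prod_{i\in S}\Pi_i\prod_{i\notin S}(I-\Pi_i)$. The $\Pi_S$ are mutually annihilating idempotents with sum $I$. Hence the map
$$F\mapsto\widehat F=\sum_SF(S)\otimes\Pi_S$$
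respects products and inverses of matrix-valued functions of $S$. The top left entry of $\Pi_S$ is $a^{|S|}(1-a)^{n-|S|}$. For scalar $F$, the polynomial $\mathbb EF$ is therefore bounded at $a$ by $\|\widehat F\|$.

Let $\psi$ be a unit vector and $\psi_i=(x_i^\top\otimes I)\psi$. Then $\sum_i\|\psi_i\|^2\le1$. Since $\mathcal E$ is convex and contains $0$,
$$\langle\psi,\widehat H\psi\rangle=\sum_i\langle\psi_i,\Pi_i\psi_i\rangle\in\mathcal E .$$

Put $\Lambda=\rho(-\lambda)$ and $\tau=\Lambda-\rho(a)$. The function $\rho$ is 2-Lipschitz, so $-\lambda$ is at distance at least $\tau/2$ from $\mathcal E$. Thus $\|(\lambda+\widehat H)^{-1}\|\le2/\tau$. The images of the residual vector and of its transpose then have norm at most $1+2\rho(a)/\tau$. This gives
$$|a\,\ell_{\rm tr}|,\ |(1-a)\ell_{\rm val}|\le\rho(a)\bigl(1+2\rho(a)/\tau\bigr)^2 .$$

Apply this on the larger ellipse $\rho(a')=\rho(a)+\tau/2$. There the bound is at most $25\Lambda^3/\tau^2$, and $|a'|,|1-a'|\ge\tau/4$. The maximum principle gives $|\ell(a,\lambda)|\le100\Lambda^3/\tau^3$. ∎

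### B PROOF OF THEOREM 2

**Mixing datasets.** Place two feature matrices in diagonal blocks, keeping all labels equal. The loss becomes the average of the two losses, weighted by the numbers of examples. The attainable functions therefore form a closed convex set.

Replicating a block leaves its loss unchanged, so any two of our datasets can be given the same size and labels. Under repeated replication, a fixed-size sample restricted to one block converges to an independent sample, uniformly in the sample size. Attainable functions are thus also limits of losses for fixed-size subsets.

By Lemma 1 and Vitali's theorem, pointwise convergence of attainable curves on $(0,1)$ implies uniform convergence on $[0,1]$, with all derivatives.

**Double descent curves.** Let $X$ be a uniformly random $n\times\lfloor bn\rfloor$ matrix with orthonormal columns. Write
$$\alpha=1-2a,\quad t=1-2b,\quad z=1+2\lambda,\quad W=\alpha^2+t^2+z^2-2\alpha tz-1 .$$
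The projections $D$ and $XX^\top$ are asymptotically free [Collins and Śniady, 2006]. The law of the product of two free projections is known [Voiculescu et al., 1992, Example 3.6.7; Collins, 2005, Section 3.2]. Its Stieltjes transform gives
$$\frac1n\mathbb E\operatorname{tr}H(\lambda+H)^{-1}\longrightarrow\Psi:=\frac{z+1-\alpha-t-\sqrt W}{2(z+1)},$$
and the derivatives in $\lambda$ converge as well.

The law of $X$ is invariant under sign changes of its rows, so we may replace $yy^\top$ by $I/n$ in the average loss. Use $X^\top X=I$ and $H^2(\lambda+H)^{-2}=H(\lambda+H)^{-1}-\lambda H(\lambda+H)^{-2}$. Expanding the squares gives
$$\mathbb E\sum_{i\in S}r_i^2\to a-\Psi+\lambda\partial_\lambda\Psi,\qquad \mathbb E\sum_{i=1}^nr_i^2\to1-2\Psi-\partial_\lambda\Psi .$$
For each $t\in[-1,1]$, the following curves are therefore attainable:
$$\ell^{\,t}_{\rm tr}=1-\frac{(1-\lambda\partial_\lambda)\Psi}{a},\qquad \ell^{\,t}_{\rm val}=1-\frac{\partial_\lambda((1+\lambda)\Psi)}{1-a}.\tag{4}$$

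**Diagonalizing the mixture.** Let $P_j$ and $Q_j$ be the Legendre functions of the first and second kinds. For $j\ge1$, put
$$U_j(t)=(1-t^2)P_j'(t),\qquad q_j(z)=(1-z^2)Q_j'(z)=j(j+1)\int_z^\infty Q_j .$$
These form a basis of solutions of $(1-u^2)f''=-j(j+1)f$, and $q_j(1)=1$. Define a signed measure $\nu_j$ on $[-1,1]$ by
$$\int f\,d\nu_j=\int_{-1}^1U_jf''\,dt=j(j+1)\Bigl([P_jf]_{-1}^1-\int_{-1}^1P_j'f\,dt\Bigr).\tag{5}$$
It annihilates affine functions. We claim that
$$I(\alpha,z):=\int\sqrt W\,d\nu_j(t)=2U_j(\alpha)q_j(z)\qquad(|\alpha|\le1<z).\tag{6}$$
This is a relative of the classical Legendre expansion of $W^{-1/2}$, and we prove it directly.

Since $W=(t-\alpha z)^2+(1-\alpha^2)(z^2-1)>0$, we have
$$\partial_t^2\sqrt W=(1-\alpha^2)(z^2-1)W^{-3/2}.\tag{7}$$
By symmetry of $W$, the operators $(1-\alpha^2)\partial_\alpha^2$, $(1-t^2)\partial_t^2$ and $(1-z^2)\partial_z^2$ agree on $\sqrt W$. By (5),
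$$\int(1-t^2)f''\,d\nu_j=-j(j+1)\int f\,d\nu_j .$$
So $I$ solves the differential equation above in each of $\alpha$ and $z$.

By (7), $I$ vanishes at $\alpha=1$ and as $z\to\infty$. It is therefore a constant multiple of $U_j(\alpha)q_j(z)$. For $|\alpha|<1$ and $z\downarrow1$, the kernel (7) concentrates at $t=\alpha$ with total mass $2$. This fixes the constant and proves (6).

Now set $\lambda=\lambda_0$, so that $z=\cosh s\le3$. Substituting (6) and $U_j(\alpha)=4a(1-a)P_j'(\alpha)$ into (4) gives
$$\int\ell^{\,t}_{\rm tr}\,d\nu_j=A_j(1-a)P_j'(\alpha),\qquad \int\ell^{\,t}_{\rm val}\,d\nu_j=-4j(j+1)Q_j(z)\,aP_j'(\alpha).\tag{8}$$
Here $A_j=4(1-\lambda\partial_\lambda)\frac{q_j(z)}{z+1}\ge q_j(z)$, because $q_j$ is positive and decreasing.

The standard integral for $Q_j$ gives
$$Q_j(\cosh s)=\int_s^\infty\frac{e^{-(j+1/2)u}\,du}{\sqrt{2\cosh u-2\cosh s}}\ge\frac{e^{-(j+1)s}}{j+1}.$$
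Integrating this bound, and using $\sinh u\ge u$, gives $q_j(\cosh s)\ge je^{-(j+1)s}/(j+1)^2$. Both multipliers in (8) thus have modulus at least $ce^{-js}/j$, for an absolute constant $c>0$.

**Realizing a perturbation.** Let $\mu_0$ be the equal mixture of the uniform law on $[-1,1]$ and the point masses at $\pm1$. By (5) and $|P_j'|\le j(j+1)/2$, the density of $\nu_j$ with respect to $\mu_0$ is $O(j^4)$.

A polynomial of degree at most $k$ that is bounded by $K$ on $[-1,1]$ can be written as $\sum_{j=1}^{k+1}\beta_jP_j'$ with $|\beta_j|\le(2j+1)K$. To see this, expand its antiderivative in Legendre polynomials.

- For validation, apply this to $T_k(2a-1)$.
- For training, apply it to $(aT_k(2a-1)-1)/(1-a)$, which is bounded by $1+2k^2$. The remaining constant is supplied by $\ell^{\,1}_{\rm tr}-\ell^{-1}_{\rm tr}=1-\lambda_0^2/(1+\lambda_0)^2\ge3/4$.

In both cases, (8) expresses $aT_k(2a-1)$ as the integral of $\ell^{\,t}$ against a signed measure of total mass zero and density $O((k+1)^9e^{ks})$. Sum these measures with coefficients $2p_k$. If $\|p\|_*$ is below an absolute constant, adding the sum to $\mu_0$ gives a probability measure. Hence $\ell_1+2ap$ is attainable, where $\ell_1=\int\ell^{\,t}d\mu_0$.

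The measure $\mu_0$ is a linear combination of $\nu_1$ and the two point masses. By (8), $\ell_1$ is therefore affine in $a$.

**Enforcing convexity.** Take three examples with the same scalar feature $\sqrt{\lambda_0/3}$. Their residuals are $-y_i/(1+|S|/3)$. Their curve $\ell_2$ is quadratic, with second derivative $0.185$ for training and $0.47$ for validation.

Put $\ell_0=(\ell_1+\ell_2)/2$. Then $\ell_0+ap$ is attainable. Since $|(ap)''|=O(\|p\|_*)$, its second derivative lies in $[0.05,0.5]$ when $c_0$ is small. The approximating curves converge with their derivatives, which proves the last claim. ∎

### C INTERPOLATION AND MASKING

**Lemma 6** (classical; cf. Osipenko, 1976). *Let $f$ be analytic in the unit disc, continuous on its closure, and bounded by $K$. In the notation of (2),*
$$\Bigl|f(v)-\sum_kc_kf(v_k)\Bigr|\le K|\Phi(v)| .$$

*Proof.* By residues, the difference equals
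$$\frac1{2\pi i}\oint_{|u|=1}\frac{\Phi(v)}{\Phi(u)}\,\frac{(1-v^2)f(u)\,du}{(u-v)(1-vu)} .$$
On the circle, $|\Phi(u)|=1$ and $(1-v^2)/|(u-v)(1-vu)|$ is the Poisson kernel. ∎

The next lemma hides the difference between two instances behind a Gaussian perturbation. It applies to both kinds of rule.

**Lemma 7.** *Let $\ell_0$ be attainable. Let $f,f_1,f_2,\dots$ be real functions with $\sum_k\sup|f_k|<\infty$. Suppose that at the target $(1,\lambda_0)$ we have $f>\epsilon$ and all $f_k=0$. Put $F=\sum_kZ_kf_k$, with $Z_k$ independent standard Gaussians, and assume:*

*(i) With probability at least $19/20$, both $\ell_0+F\pm f$ are attainable.*

*(ii) On any $m$ permitted points, $f$ agrees with $\sum_ke_kf_k$ for some real sequence with $\|e\|_2\le1/10$.*

*Then no rule with $m$ evaluations per algorithm has regret $\epsilon$, for any $\sigma>0$.*

*Proof.* Choose a uniform sign. Answer the evaluations of the first algorithm by $\ell_0$, and those of the second by $\ell_0+F\pm f$.

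When both functions $\ell_0+F\pm f$ are attainable, the answers are $\sigma$-accurate for an actual instance whose gap exceeds $\epsilon$. A rule with regret $\epsilon$ thus finds the sign with probability at least $\frac{19}{20}\cdot\frac23>0.63$.

For $m$ fixed points, changing the sign has the same effect as shifting $Z$ by $2e$. The Kullback–Leibler divergence between the two laws of the answers is then at most $2\|e\|_2^2\le1/50$.

The chain rule writes this divergence as a sum of divergences between conditional laws. These laws are Gaussians with equal variances, and the difference of their means does not depend on the earlier answers. Each term therefore depends only on the points. For an adaptive randomized rule, the chain rule gives an average of such sums, so the bound $1/50$ still holds.

By Pinsker's inequality, the total variation distance is at most $1/10$. The sign is found with probability at most $0.55$, a contradiction. ∎

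For curves, this takes the following form.

**Lemma 8.** *There is an absolute constant $c_1>0$ such that the following holds. Let $s<s'\le2s$, $\|p\|_*\le c_0/2$ and $p(1)>\epsilon$. Suppose that for any $m$ points of $[0,\bar a]$ there is a function $h$, analytic in $E_{s'}$ and real on the real axis, that equals $p$ at those points and satisfies $h(1)=0$ and $|h|\le c_1(s'-s)^{10}$. Then $m_c(\epsilon)>m$.*

*Proof.* Apply Lemma 7 with the $\ell_0$ of Theorem 2, with $f=ap$, and with
$$f_k=\eta e^{-ks'}a\,\bigl(T_k(2a-1)-1\bigr).$$
We have $\sum_k\|f_k/a\|_*=O(\eta(s'-s)^{-10})$. Take $\eta=20c_1(s'-s)^{10}$, with $c_1$ so small that this sum is at most $c_0/40$. Markov's inequality and Theorem 2 give (i).

Write $h(\cos^2(\gamma/2))=\sum_kh_k\cos k\gamma$. Parseval's identity on lines approaching $\operatorname{Im}\gamma=s'$ gives
$$\sum_{k\ge0}h_k^2e^{2ks'}\le4\sup_{E_{s'}}|h|^2.\tag{9}$$
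Since $h(1)=0$, we have $ah=\sum_{k\ge1}e_kf_k$ with $e_k=h_ke^{ks'}/\eta$. Now (9) gives (ii). ∎

We also use a two-point bound. Suppose that $\ell_0\pm f$ are attainable and $|f|>\epsilon$ at the target. Then a rule with regret $\epsilon$ must have
$$\sigma\le\sup_{\text{permitted points}}|f| .\tag{10}$$
Otherwise, answering every evaluation by $\ell_0$ is valid for close approximations of both pairs $(\ell_0,\ell_0\pm f)$, and these pairs require opposite choices.

### D PROOF OF THEOREM 3

The potential theory used here can be found in Ransford [1995].

**The two constants.** Let $\varphi$ map $E_s$ conformally onto the unit disc, with $\varphi(1)=0$ and $\varphi$ real and decreasing on the real axis. Let $g$ be the Green function of $E_s$, so that $g(a,1)=-\log|\varphi(a)|$.

The map $a=\cos^2(\gamma/2)$ sends the strip $|\operatorname{Im}\gamma|<s$ onto $E_s$, and identifies the points $\pm\gamma+2\pi\mathbb Z$. Consider
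$$2\sum_{k\in\mathbb Z}\log\Bigl|\coth\frac{\pi(\gamma-2\pi k)}{4s}\Bigr| .$$
This function is even and $2\pi$-periodic, and it vanishes on the boundary of the strip. It is harmonic except on $2\pi\mathbb Z$, where it behaves as $-\log|1-a|$. It therefore equals $g(a,1)$, and $G=g(\bar a,1)$.

As $\kappa\to\infty$, we have $\bar\gamma/s=L+o(1)$. Since $\bar\gamma<\pi$, the term $k=0$ dominates (3). This gives $G\sim4e^{-\pi L/2}$. The same series gives $g(0,1)=o(G)$.

In the disc, $\omega$ is the harmonic measure at $0$ of the segment $[e^{-G},e^{-g(0,1)}]$. The harmonic measure of the slit $[r,1)$ is $\Omega(r)=\frac2\pi\arcsin\frac{1-r}{1+r}$. Monotonicity and subadditivity give
$$\Omega(e^{-G})-\Omega(e^{-g(0,1)})\le\omega\le\Omega(e^{-G}).$$
Hence $\omega\sim G/\pi$.

The endpoints of the segment depend continuously on $s$, and therefore so do $G$ and $\omega$. In the rest of the proof, $\varphi$, $g$, $G'$ and $\omega'$ refer to a nearby ellipse $E_{s'}$. Each bound is completed by letting $s'\to s$.

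**Number of evaluations, upper bound.** Take $s'<s$. By Lemma 1, all curves are bounded on $E_{s'}$ by one constant $K$. Evaluate at $m$ distinct points of $[\bar a-\eta,\bar a]$, and apply Lemma 6 to $\ell\circ\varphi^{-1}$ with $v=0$. The projection error is at most
$$Ke^{-m\,g(\bar a-\eta,1)}+\sigma\sum_k|c_k| .$$
We may take $\sigma$ as small as needed. Letting $\eta\to0$ gives $\limsup m_c(\epsilon)/\log(1/\epsilon)\le1/G'$.

**Number of evaluations, lower bound.** Take $s'>s$ and the constant function $p=2\epsilon$. Given $a_1,\dots,a_m\in[0,\bar a]$, let $\Phi$ have zeros $\varphi(a_k)$. Then $|\Phi(0)|\ge e^{-mG'}$. The function
$$h=2\epsilon\bigl(1-\Phi(\varphi(a))/\Phi(0)\bigr)$$
agrees with $p$ at each $a_k$, vanishes at $1$, and is bounded by $4\epsilon e^{mG'}$. Lemma 8 gives $m_c(\epsilon)\ge\log(1/\epsilon)/G'-O(1)$.

**Precision, sufficiency.** Take $s'<s$. By Lemma 1 the curves are uniformly Lipschitz. Two curves that are consistent with the answers on a fine enough grid therefore differ by at most $3\sigma$ on $[0,\bar a]$. By the two-constants theorem, they differ at $1$ by at most $(3\sigma)^{\omega'}(2K)^{1-\omega'}$. Projecting with any consistent curve gives regret $O(\sigma^{\omega'})$.

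**Precision, necessity.** Take $s'>s$. The harmonic function defining $\omega'$, extended by $1$ on the segment, is continuous and superharmonic in $E_{s'}$ and vanishes on the boundary. By the Riesz decomposition theorem, it equals $\int g(\cdot,x)\,d\mu(x)$ for a finite positive measure $\mu$ on $[0,\bar a]$. This potential is bounded, so $\mu$ has no atoms.

Let $M$ be the mass of $\mu$. Divide $[0,\bar a]$ into $N$ intervals of mass $M/N$, and choose a point $a_k$ in each. Let $\Phi$ have zeros $\varphi(a_k)$, so that
$$-\log|\Phi(\varphi(a))|=\sum_kg(a,a_k).$$
At $a=1$ this sum is $(N/M)\omega'+O(1)$, because $g(1,\cdot)$ is bounded and monotone on $[0,\bar a]$.

Now let $a\in[0,\bar a]$. The function $g(a,\cdot)$ increases up to $a$ and then decreases. Omit the interval containing $a$ and its two neighbours. On each remaining interval, bound $g(a,\cdot)$ by its value at the chosen point of the next interval towards $a$. For every $T>0$, this gives
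$$\frac MN\sum_kg(a,a_k)\ge\int\min(g(a,x),T)\,d\mu(x)-\frac{3TM}N .$$
By Dini's theorem, the integral tends to $1$ uniformly in $a$ as $T\to\infty$. Thus $|\Phi\circ\varphi|\le e^{-(1-o(1))N/M}$ on $[0,\bar a]$.

By (9), the function $p=c\,\Phi\circ\varphi$ has $\|p\|_*\le c_0$ for some $c>0$ independent of $N$. Take the largest $N$ with $|p(1)|>\epsilon$. Theorem 2 and (10) give $\sigma_c(\epsilon)\le\epsilon^{1/\omega'-o(1)}$. ∎

### E PROOF OF THEOREM 4

Put $b=(1-\bar a)/4$, $w=9/\sqrt\kappa$ and $\theta=e^{-b/w}$. The semi-minor axis of $E_{2s}$ is $\frac12\sinh2s<w$, so this ellipse lies in the strip $|\operatorname{Im}a|<w$.

**A function that is nearly zero on the observed range.** Fix a smooth probability density $\psi$ supported on $[\bar a+2b,\bar a+3b]$, and let
$$p_0(a)=\int\psi(t)\exp\bigl(-e^{-(a-t)/w}\bigr)\,dt .$$
Since $\cos1>1/2$, the following hold in the strip:

- $|p_0|\le1$ everywhere, and $p_0(1)\ge1/e$.
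- $|p_0(a)|\le e^{-1/(2\theta)}\le\theta$ when $\operatorname{Re}a\le\bar a+b$.
- $|p_0^{(j)}|\le\|\psi^{(j)}\|_1$ for all $j$, by integration by parts.

Compute the Fourier coefficients of $p_0(\cos^2(\gamma/2))$ on the line $\operatorname{Im}\gamma=s$, integrating by parts eleven times. The $k$th Chebyshev coefficient is $O((k+1)^{-11}e^{-ks})$, with a constant depending only on $\bar a$. So $p=c_2p_0$ has $\|p\|_*\le c_0/2$ for some $c_2\in(0,1]$ depending only on $\bar a$.

Set $\epsilon_0=c_2/3<p(1)$. By (10), $\sigma_c(\epsilon_0)\le e^{-1/(2\theta)}$. As $\theta^{-1/2}=e^{(1-\bar a)\sqrt\kappa/72}$, this proves the precision bound for large $\kappa$.

**Masking it.** The function $\varphi(a)=\tanh(\pi(a-\bar a)/(4w))$ maps the strip onto the unit disc. It satisfies $|1-\varphi(a)|\le2\theta$ when $\operatorname{Re}a\ge\bar a+b$.

Given $a_1,\dots,a_m\in[0,\bar a]$, let $\Phi$ have zeros $v_k=\varphi(a_k)\le0$. In the disc,
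$$|1-b_k(u)|=\frac{|1-u|\,(1+v_k)}{|1-v_ku|}\le|1-u| .$$
Hence $|1-\Phi(\varphi(a))|\le2m\theta$ when $\operatorname{Re}a\ge\bar a+b$. If $m\theta\le1/4$, then $\Phi(\varphi(1))\ge1/2$. Define
$$h(a)=p(a)\Bigl(1-\frac{\Phi(\varphi(a))}{\Phi(\varphi(1))}\Bigr).$$
This function equals $p$ at each $a_k$ and vanishes at $1$. It is bounded by $8m\theta$ where $\operatorname{Re}a\ge\bar a+b$, and by $3\theta$ elsewhere.

Take $m=\lfloor\theta^{-1/2}\rfloor$. For large $\kappa$, we have $m\theta\le1/4$ and $8m\theta\le c_1\kappa^{-5}\le c_1s^{10}$. Lemma 8 with $s'=2s$ gives $m_c(\epsilon_0)\ge m+1>\theta^{-1/2}$. ∎

### F PROOF OF THEOREM 5

**The path.** For $0\le u\le\beta$, we have $\bar\gamma\le\gamma(u)\le2\pi-\bar\gamma$, so $a\le\bar a$. Also $\beta\le|u_*|$, so $\chi(u)\ge s$ and $\lambda\ge\lambda_0$. These evaluations are therefore permitted.

For complex $|u|<1$,
$$\chi(u)\pm i(\gamma(u)-\bar\gamma)=R\,\frac{1\pm iu}{1\mp iu}.$$
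Taking real parts gives $\operatorname{Re}\chi-|\operatorname{Im}\gamma|\ge R(1-|u|)/2$. Moreover, $\rho(a)=\cosh\operatorname{Im}\gamma$ and $\rho(-\lambda)=\cosh\operatorname{Re}\chi$. Hence
$$\frac{\rho(a)}{\rho(-\lambda)}\le\frac1{\cosh(R(1-|u|)/2)} .$$
By Lemma 1, the loss along the path is analytic in the unit disc and bounded by $C_1(1-|u|)^{-6}$, where $C_1$ depends only on $\bar a$.

**Upper bounds.** Apply Lemma 6 on the disc of radius $r$, with the nodes of Algorithm 1. We have $1-|u_*|\ge s/6$, so $1-r$ and $1-|v|$ are both at least $s/12$. Since $0\le v_k\le2/3$,
$$1-|b_k(v)|=\frac{(1-|v|)(1-v_k)}{1+|v|v_k}\ge\frac s{60}.$$
Also $|c_k|\le\prod_{i\ne k}|b_i(v_k)|^{-1}$ and $|b_i(v_k)|\ge|i-k|\beta/(2m)$. Therefore
$$\sum_k|c_k|\le\frac{(4m/\beta)^{m-1}}{(m-1)!}\le(4e/\beta)^m .$$
The projection error is at most
$$C_1(12/s)^6e^{-ms/60}+\sigma(4e/\beta)^m .$$
Since $s\ge\kappa^{-1/2}$, this proves (a).

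For the upper bound in (b), instead take distinct nodes close to $0$, a radius close to $1$, and $\sigma$ small. Each factor $|b_k(v)|$ is then as close as we wish to $|u_*|=e^{-\operatorname{arsinh}(s/\bar\gamma)}$.

**A family of surfaces.** For $t\in[0,1]$, choose $X$ with $XX^\top=I-\frac tn\mathbf 1\mathbf 1^\top$. If $|S|=k$, the dual ridge coefficients are $y_i/(1+\lambda-tk/n)$. The residuals are $-\lambda$ times this quantity on $S$, and $-(1+\lambda)$ times it off $S$.

As $n\to\infty$, the loss converges uniformly to $V(1-\xi t)^{-2}$, where $\xi=a/(1+\lambda)$. Here $V=\lambda^2/(1+\lambda)^2$ for training and $V=1$ for validation.

Write $\xi=4\zeta/(1+\zeta)^2$ with $0\le\zeta<1$, and put $t=(1+x)/2$ and $U=V(1+\zeta)^4$. The surface becomes
$$\frac{U}{(1-2x\zeta+\zeta^2)^2}=U\sum_kC_k^{(2)}(x)\zeta^k .$$
The Gegenbauer polynomials $C_k^{(2)}$ are orthogonal for the probability density proportional to $(1-x^2)^{3/2}$. They have squared norm $(k+1)(k+3)/3$ and maximum modulus $\binom{k+3}3$.

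Multiply that density by $1+\sum_{k\ge1}p_kC_k^{(2)}/\|C_k^{(2)}\|^2$, and mix over $x$. This shows that
$$U\Bigl(1+\sum_{k\ge1}p_k\zeta^k\Bigr)\quad\text{is attainable whenever}\quad\sum_k(k+2)|p_k|\le2.\tag{11}$$

Let $\zeta_0$ be the value of $\zeta$ at the target. Every permitted point has $\zeta\le\bar\zeta<\zeta_0$, where $\bar\zeta$ is the value at $(\bar a,\lambda_0)$. Put $o=(1-\zeta)/(1+\zeta)=\sqrt{1-\xi}$, with corresponding values $o_0$ and $\bar o$. Then $\bar o/o_0=\sqrt{1+\kappa(1-\bar a)}$.

**Lower bound on evaluations.** Fix $r\in(0,1)$. Apply Lemma 7 with
$$\ell_0=U,\qquad f=\epsilon'U\zeta,\qquad f_k=\eta r^kU\zeta(\zeta^k-\zeta_0^k),$$
where $\epsilon'=O(\epsilon)$ makes $f=2\epsilon$ at the target. By (11) and Markov's inequality, condition (i) holds for a small fixed $\eta$ and all small $\epsilon$.

Given $m$ permitted points with values $\zeta_1,\dots,\zeta_m$, let $\Phi(u)=\sum_k\Phi_ku^k$ have zeros $r\zeta_i$. Then $\sum_k\Phi_k^2=1$. At these points $f=\sum_{k\ge1}e_kf_k$, where $e_k=-\epsilon'\Phi_k/(\eta\,\Phi(r\zeta_0))$. Condition (ii) thus holds as long as
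$$\Bigl(\frac{r(\zeta_0-\bar\zeta)}{1-r^2\zeta_0\bar\zeta}\Bigr)^m\ge\frac{10\epsilon'}\eta .$$
As $r\to1$, the negative logarithm of the base tends to
$$\log\frac{\bar o+o_0}{\bar o-o_0}=2\operatorname{arsinh}\frac1{\sqrt{\kappa(1-\bar a)}}\le\frac2{\sqrt{\kappa(1-\bar a)}} .$$
This proves the lower bound on $m_s$.

**Lower bound on precision.** By (11), we may apply (10) with $\ell_0=U$ and $f=U\zeta^k/(k+2)$. Take the largest $k$ for which $f>\epsilon$ at the target. This gives
$$\liminf_{\epsilon\to0}\frac{\log(1/\sigma_s(\epsilon))}{\log(1/\epsilon)}\ge\frac{\log\bar\zeta}{\log\zeta_0}=\frac{\operatorname{artanh}\bar o}{\operatorname{artanh}o_0}\ge\frac{\bar o}{o_0}\ge\sqrt{\kappa(1-\bar a)},$$
where the second inequality uses the convexity of $\operatorname{artanh}$ on $[0,1)$. ∎
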